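# When does constant-step SGD find the support vector machine?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that we fit a linear classifier to separable examples by solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad J(x)=\frac1m\sum_{i=1}^m\max\{1-y_ia_i^Tx,0\}.$$

Stochastic gradient descent (SGD) draws $i$ uniformly and, if $y_ia_i^Tx<1$, adds $\mu y_ia_i$ to $x$. Lee and İnan [Lİ] studied this algorithm, with Gaussian features and step size $\mu=c/n$, as a case where SGD needs no variance reduction: it reaches a zero of $J$ without ever shrinking its step.

However, $J$ has many zeros, and only one is the hard-margin *support vector machine* (SVM), $x^\star=\arg\min\{\|x\|:J(x)=0\}$. We ask whether SGD, started from zero, stops near that one. Writing $\hat x$ for its stopping point, we study the *excess norm*

$$\mathcal E=\|\hat x\|/\|x^\star\|-1.$$

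The geometric margin of $\hat x$ is at least $1/(1+\mathcal E)$ times the maximum, and the relative distance $\|\hat x-x^\star\|/\|x^\star\|$ lies between $\mathcal E$ and $\sqrt{2\mathcal E+\mathcal E^2}$.

The algorithm is also known as the *perceptron with margin*. Each update raises $x^Tx^\star$ by at least $\mu$ and $\|x\|^2$ by at most $2\mu+\mu^2\max_i\|a_i\|^2$. This gives the classical bounds [Nov62, KM87]

$$\|\hat x\|\le\big(2+\mu\max_i\|a_i\|^2\big)\|x^\star\|,\qquad \#\text{updates}\le\big(2/\mu+\max_i\|a_i\|^2\big)\|x^\star\|^2.\tag{1}$$

Even for tiny steps, (1) guarantees only half of the maximum margin. The better published guarantees that we know of change the algorithm. Panagiotakopoulos and Tsampouka [PT11] adapt the threshold, Molitor *et al.* [MNW19] add a vanishing regularizer, and Lizama [Liz20] modifies the loss. Nacson *et al.* [NSS19] keep a constant step, but use smooth losses with exponential tails, for which SGD never stops.

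In this paper we analyze the unmodified algorithm in the Gaussian model of [Lİ], with $n\to\infty$ and $m/n\to\infty$. We prove the following, with high probability, for every fixed $c>0$.

- For every sample size, $\mathcal E\le c/2+o(1)$ (Theorem 1).
- Up to a sample size exponential in $n$, this is tight within a factor $O(\sqrt{1+|\log c|})$ (Theorem 2).
- For $m\ge e^{C(c,\varepsilon)n}$, we have $\mathcal E\le\varepsilon$, however large $c$ is (Theorem 3).

Thus $e^{\Theta(n)}$ examples are necessary and sufficient for a constant step to recover the SVM to a small fixed relative accuracy.

## 2 Support vectors

Let $a_i\sim\mathcal N(0,I)$ be independent and labelled by a fixed hyperplane through the origin. After a rotation,

$$z_i:=y_ia_i=(s_i,v_i),\qquad s_i\sim|\mathcal N(0,1)|,\quad v_i\sim\mathcal N(0,I_{n-1}),$$

with all components independent. Relabel so that $s_1\le\dots\le s_m$. Let $V$ have columns $v_i$, and let $V_S$ be its restriction to an index set $S$.

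Write $x=(r,w)$ and $f_i(x)=rs_i+v_i^Tw$, and call $i$ *violated* if $f_i<1$. We count only iterations that change $x$. Each update is then uniform over the violated indices, and $r$ increases at each update.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$ and $m/n\to\infty$, with all other parameters fixed. The constants $C,b>0$ may change between occurrences and are universal unless stated otherwise. We omit integer parts.

We compare both $\hat x$ and $x^\star$ with the solution $x^\circ=(r^\circ,w^\circ)$ of the linear program

$$\text{minimize } r\quad\text{subject to } f_i(x)\ge1\text{ for all }i.$$

Suppose this program is bounded. By duality, $1/r^\circ$ is the minimum of $\sum_i\lambda_is_i$ over probability vectors $\lambda\in\ker V$. Let $\lambda$ denote the minimizer. Then

$$\sum_i\lambda_if_i(x)=r/r^\circ\qquad\text{for all }x.\tag{2}$$

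By general position, $x^\circ$ is unique, the set $B$ of tight constraints has exactly $n$ members, and $B$ is the support of $\lambda$. For $0<\eta\le1$, put $I_\eta=\{i:f_i(x^\circ)\le1+\eta\}$.

We need four lemmas about the data, which are proved in the appendix.

**Lemma 1.** *There is a universal $C_0\ge1$ such that, with $N=C_0n$, w.h.p.:*

*(a) $s_i\ge i/m$ for $i\ge n/100$; $s_i\le2i/m$ for $n/100\le i\le m/2$; and $s_m\le2\sqrt{\log m}$.*

*(b) For $N\le j\le m$, we have $\|V_{\{1,\dots,j\}}\|\le3\sqrt j$, and every unit vector $\xi$ has $v_i^T\xi\le-1$ for at least $j/10$ indices $i\le j$.*

*(c) $\|v_i\|\le\sqrt n+2\sqrt{\log(n+i)}$ for all $i$.*

**Lemma 2.** *W.h.p. the linear program is bounded, and:*

*(a) $m/(2N)\le r^\circ\le20m/n$ and $\|w^\circ\|\le C$.*

*(b) Whenever $r\ge r^\circ/2$ and $j>0$, at most $C(1+\|w\|^2)n^2/j$ indices $i>j$ have $f_i(x)\le2$.*

*(c) For every $\delta>0$ there is $\kappa>0$ such that w.h.p. $\|\lambda_S\|\le\delta\|\lambda\|$ whenever $|S|\le\kappa n$.*

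Since $r^\circ\le\|x^\star\|\le\|x^\circ\|$, we have $\|x^\star\|=(1+o(1))r^\circ$. By (1), SGD makes at most $m^3$ updates.

To take union bounds that do not deteriorate with $m$, define the *weight* of an index set by

$$\omega(S)=\sum_{i\in S}\log(2+i/n).$$

By Lemma 2(b), $|I_1|\le Cn$ and the $l$-th largest member of $I_1$ is at most $Cn^2/l$. Hence

$$\omega(S)\le K\log(C+Cn/K)\qquad\text{for }S\subseteq I_1,\ |S|\le K.\tag{3}$$

Fix a universal $W\ge1$ with $\omega(I_1)\le Wn$, and call $S$ *light* if $\omega(S)\le Wn$. Light sets have at most $2Wn$ members.

**Lemma 3.** *Each statement below holds w.h.p., simultaneously for all light $S,T$ and all $y\in\mathbb R^S$.*

*(a) $\|V_S\|\le C\sqrt n$.*

*(b) For every $\theta>0$ there is $b_\theta>0$ such that $\|V_Sy\|\ge b_\theta\sqrt n\|y\|$ if $|S|\le(1-\theta)n$.*

*(c) For every $\zeta>0$ there is $\kappa>0$ such that $\big|\|V_Sy\|^2-n\|y\|^2\big|\le\zeta n\|y\|^2$ if $\omega(S)\le\kappa n$.*

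*(d) If $S,T$ are disjoint, $|S|\le n/8$ and $|T|\ge n/4$, then $\|V_T^T\xi\|\ge b\sqrt n\|\xi\|$ for all $\xi$ in the range of $V_S$.*

*(e) For every $\theta>0$ there is $b'_\theta>0$ such that, if $y\ne0$ and $\|V_Sy\|\le b'_\theta\sqrt n\|y\|$, then at least $(1-\theta)n$ coordinates satisfy $|y_i|\ge b'_\theta\|y\|/\sqrt n$.*

Apply (e) to $\lambda$. Since $\|\lambda\|\ge1/\sqrt n$ and $\sum_i\lambda_i=1$, we obtain

$$\lambda_i\ge b'_\theta/n\ \text{ for all but }\theta n\text{ indices of }B,\qquad\|\lambda\|\le C/\sqrt n.\tag{4}$$

**Lemma 4.** *(a) There is a universal $\beta>0$ such that the following holds w.h.p. If $S$ is light, $|S|\le n/8$ and $\xi$ is in the range of $V_S$, then $v_i^T\xi\ge\beta\|\xi\|$ for at least $\beta n$ indices $i\in B$.*

*(b) For every $\eta\in(0,1]$ there is $\gamma>0$ such that w.h.p. $(1+\gamma)n\le|I_\eta|\le(1+C\eta)n$ and*

$$\sum_{i\in I_\eta}(v_i^T\xi)_+\ge\gamma n\qquad\text{for every unit }\xi.$$

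From now on we condition on data satisfying these lemmas.

## 3 Arbitrary sample sizes

An update on a violated index $i$ changes $\|w\|^2$ by $\mu X_i$, where

$$X_i=2v_i^Tw+\mu\|v_i\|^2\le2-2rs_i+\mu\|v_i\|^2.\tag{5}$$

If $r\ge r^\circ/2$, then Lemmas 1 and 2 give, uniformly over violated $i$,

$$i/n\le C(1+rs_i),\qquad\mu\|v_i\|^2\le c+o(1)(1+rs_i),\qquad X_i\le3+c-rs_i.\tag{6}$$

Summing the last inequality over any $H$ updates that start with $r\ge r^\circ/2$ and $\|w\|\le R$ yields

$$\sum_tr_ts_{i_t}\le R^2/\mu+(3+c)H.\tag{7}$$

In particular, for fixed $R$, any $K\le n$ such updates increase $r$ by $o(1)$. By (6), (7) and Jensen's inequality, the set $S$ of indices they use satisfies

$$\omega(S)\le K\log\big(2+C(1+c+R^2/c)\,n/K\big).\tag{8}$$

The next lemma, also proved in the appendix, says that $w$ stays small while $r$ grows.

**Lemma 5.** *W.h.p. every iterate, up to and including the first with $r>(3+c)r^\circ$ if there is one, satisfies*

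$$\|w\|\le C(1+c)\big(1+n^{-1}\log m\big)=o(r^\circ).$$

**Theorem 1.** *For every $c,\varepsilon>0$, SGD with $\mu=c/n$ satisfies $\mathcal E\le c/2+\varepsilon$ w.h.p.*

*Proof.* Fix $h\in(c/2,c/2+1)$. It suffices to show that $\|\hat x\|\le(1+h+o(1))r^\circ$. If $r$ never reaches $(1+h)r^\circ$, this follows from Lemma 5.

Otherwise, consider the first iterate at which it does. That iterate has $r=(1+h+o(1))r^\circ$ by Lemma 1(a), and $R:=\|w\|=o(r^\circ)$ by Lemma 5. Put $u=w-(1+h)w^\circ$. From then on $f_i\ge1+h+v_i^Tu$, so every update has $v_i^Tu<-h$. After $H$ further updates, (6) and (7) give

$$0\le\|u_H\|^2\le\|u_0\|^2-\mu H(2h-c-o(1))+o(R^2).$$

Hence SGD stops with $\mu H=O(1+R^2)$. By (7), these updates increase $r$ by $O((1+R^2)/r^\circ)=o(r^\circ)$. By (6), they leave $\|w\|^2=O(1+R^2)$. □

When $\log m=o(n)$, the factor in (1) is $2+c+o(1)$, and Theorem 1 halves it. The guaranteed fraction of the maximum margin is now $2/(2+c)-o(1)$, which approaches one for small $c$.

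## 4 Subexponential sample sizes

By (2), stopping near $x^\star$ requires almost all constraints in $B$ to be nearly tight. We show that this nearly determines which indices are used in the last updates, although SGD has many other choices. We allow restricted choices of index because Section 5 needs them.

Take $\beta$ from Lemma 4. Fix a universal $\kappa_0\le\beta/128$ so small that every set $S$ of weight at most $2\kappa_0n$ has $|S|\le n/8$ and satisfies $\|V_Sy\|\ge\frac12\sqrt n\|y\|$ for all $y$.

**Lemma 6.** *Fix $\kappa\in(0,\kappa_0]$, and put $K=\kappa n$ and $a=\beta c\sqrt\kappa/12$. From any starting point, draw each update uniformly from a set of eligible violated indices determined by the past. Let $\mathcal J$ be the event that $K$ updates occur and:*

*(i) their indices form a set of weight at most $\kappa_0n$, and they increase $r$ by at most $1$;*

*(ii) there is $B'\subseteq B$ with $|B\setminus B'|\le\beta n/4$ whose members were eligible whenever violated, and satisfy $|f_i-1|\le a$ at the end.*

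*Then $\mathbb P(\mathcal J)\le2^{-K}$ for large $n$, uniformly in the starting point and the eligibility rule.*

*Proof.* Fix one outcome in $\mathcal J$. Let $k^0$ count how often it uses each index, and let $S^0$ be the support of $k^0$. Let $k$ be the count vector of any other outcome in $\mathcal J$.

By Lemma 2(b), all but $o(n)$ members of $B$ have $i\le\sqrt{mn}$, and hence $s_i=o(1)$. Comparing the two endpoints therefore gives

$$|\mu v_i^TV(k-k^0)|\le3a$$

for all but $\beta n/2+o(n)$ members of $B$. Lemma 4(a) forces $\beta\mu\|V(k-k^0)\|\le3a$, so $\|k-k^0\|^2\le K/4$. As the counts are integers, at most $K/4$ updates lie outside $S^0$.

Before each of the first $K/2$ updates, the count vector $k'$ of the remaining updates has $\|k'\|^2\ge K/2$. Thus $\mu\|Vk'\|\ge c\sqrt\kappa/3$. By Lemma 4(a), at least $\beta n$ members of $B$ currently have $f_i$ at least $4a$ below its final value. Those in $B'$ are violated, so at least $3\beta n/4$ indices are eligible.

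At any step, the conditional probability of having this many eligible indices and choosing from $S^0$ is at most $2\kappa/\beta\le2^{-6}$. On $\mathcal J$, this happens at least $K/4$ times in the first $K/2$ steps. Hence $\mathbb P(\mathcal J)\le2^{K/2}2^{-6K/4}=2^{-K}$. □

**Theorem 2.** *There is a universal $b>0$ with the following property. Fix $c>0$ and put $\Lambda=1+|\log c|$. If $m\le e^{bn/\Lambda}$, then SGD with $\mu=c/n$ satisfies*

$$\mathcal E\ge bc/\sqrt\Lambda\qquad\text{w.h.p.}$$

*Proof.* Suppose that $\mathcal E<bc/\sqrt\Lambda$, where $b\le1/2$, and that the conclusion of Lemma 5 holds. Then $\hat r/r^\circ-1\le2bc/\sqrt\Lambda$, and every iterate has $\|w\|\le C(1+c)$.

Take $\kappa=b_1/\Lambda$ and $K=\kappa n$. For a sufficiently small universal $b_1$, (8) shows that any $K$ consecutive updates starting with $r\ge r^\circ/2$ satisfy condition (i) of Lemma 6. The last $K$ updates are of this kind. Indeed, the first iterate with $r\ge r^\circ/2$ has $r=(1/2+o(1))r^\circ$, another $K$ updates add only $o(1)$, and stopping requires $r\ge r^\circ$.

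By (2),

$$\sum_{i\in B}\lambda_i\big(f_i(\hat x)-1\big)\le2bc/\sqrt\Lambda,$$

and all summands are nonnegative. Apply (4) with $\theta=\beta/8$, followed by Markov's inequality. If $b$ is small enough, all but $\beta n/4$ members of $B$ have $f_i(\hat x)-1\le\beta c\sqrt\kappa/12$. Condition (ii) therefore holds too, with every violated index eligible.

There are at most $m^3$ possible starting times for these $K$ updates. Lemma 6 bounds the total probability by $m^32^{-b_1n/\Lambda}$, which tends to zero if $b\le b_1/5$. □

In particular, with polynomially many examples, SGD stops at a relative distance from the SVM that is bounded away from zero.

## 5 Exponential sample sizes

The union bound above fails when $m$ is exponentially large, and so does the conclusion. The coordinate $r$ then grows so slowly that SGD has time to find a very small cross-section of the feasible set.

To prove this, we plan a collection of $O(n)$ updates that would land in the cross-section. We then show that SGD carries out the plan with probability $e^{-O(n)}$. The main obstacle is that an index can be used only while it is violated.

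The first lemma supplies the plan and is proved in the appendix. The second shows that landing near the target is enough.

**Lemma 7.** *For every $\eta\in(0,1]$ and $\delta,R>0$ there is an integer $L$ such that the following holds w.h.p. For every $t\in\mathbb R^{n-1}$ with $\|t\|\le R$, some $k\in\{0,\dots,L\}^{I_\eta}$ satisfies $\|Vk/n-t\|\le\delta$.*

**Lemma 8.** *Fix $0<\varepsilon<\min\{c,1\}$ and put $(r',w')=(1+\varepsilon)x^\circ$. There is $\delta_0=\delta_0(c,\varepsilon)>0$ such that, from any point with $r\ge r'$ and $\|w-w'\|\le\delta_0$, SGD stops within $n$ updates, whatever choices it makes.*

*Proof.* Take $\delta_0\le1$. By (8), we can fix $\kappa<1$ so that Lemma 3(c), with $\zeta=\varepsilon/(2c)$, applies to the indices of the next $K=\kappa n$ updates. Suppose that all $K$ occur, with count vector $k$, and write $u=w-w'$. Each update has $v_i^Tu<-\varepsilon$ and $\mu\|v_i\|^2\le c+\varepsilon/2$, so

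$$\|u_K\|^2\le\delta_0^2+c\kappa(c-3\varepsilon/2).$$

On the other hand, $\|k\|^2\ge K$, so

$$\|u_K-u_0\|^2=\mu^2\|Vk\|^2\ge c\kappa(c-\varepsilon/2).$$

These inequalities are incompatible when $\delta_0$ is small enough. □

**Theorem 3.** *For every $c,\varepsilon>0$ there is $C(c,\varepsilon)$ such that, if $m\ge e^{C(c,\varepsilon)n}$, then SGD with $\mu=c/n$ satisfies $\mathcal E\le\varepsilon$ w.h.p.*

*Proof.* In this proof, $C$ may depend on $c$ but not on $\varepsilon$. It suffices to prove $\mathcal E\le\varepsilon+o(1)$ for every sufficiently small $\varepsilon$. Put $(r',w')=(1+\varepsilon)x^\circ$, $u=w-w'$ and $I=I_\varepsilon$. By Lemma 4(b), we may assume that $|I|\le2n$.

We show that, if SGD reaches $r\ge r'$, then w.h.p. it stops within $\sqrt m$ further updates. During any $2\sqrt m$ such updates, Lemma 1(a) gives $0\le r-r'\le m^{0.6}=o(r^\circ)$. The theorem will then follow from Lemma 5.

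For $i\in I$ we have $r^\circ s_i\le2+\|v_i\|\|w^\circ\|\le C\sqrt n$, so $(r-r')s_i=o(1)$. Throughout this period, therefore,

$$f_i-1=h_i+v_i^Tu\quad\text{with }0\le h_i\le4\varepsilon,\qquad i\in I.\tag{9}$$

*Returning to a bounded set.* By (6), at most $Cn$ violated indices have $X_i>-1$, and each has $X_i\le3+c$. By Lemma 1, at least $N/10$ indices $i\le N$ have $v_i^Tw\le-\|w\|$ and $rs_i\le C$. For large $\|w\|$, these are violated and have $X_i\le C-2\|w\|$.

Hence there is $R=R(c)$ such that $\|w\|^2$ has conditional drift at most $-\mu$ whenever $\|w\|>R$. By optional stopping and Markov's inequality, from $\|w\|\le C\log m$ we reach $\|w\|\le R$ within $Cn\log^2m$ updates with probability at least $1/2$.

*A guided walk.* Fix $\kappa=\kappa(c)\le\kappa_0$ and $K=\kappa n$ so that the indices of any $K$ updates starting from $\|w\|\le R$, together with any $K$ members of $I_1$, have weight at most $\kappa_0n$. This is possible by (3) and (8). The tolerance $a$ in Lemma 6 then depends only on $c$.

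From a point with $\|w\|\le R$, define the following auxiliary walk. Its parameters $\delta$ and $\alpha$ are chosen below.

1. Make $K$ ordinary SGD updates. If SGD stops, declare success. Otherwise $\|w\|\le C$ by (6).
2. Use Lemma 7 to choose a budget $\ell\in\{0,\dots,L\}^I$ for which $e=u+\mu V\ell$ has norm at most $\delta$.
3. Let $A=\{i:\ell_i>0,\ f_i<1\}$. While $|A|\ge\alpha n$, update on a uniform member $i$ of $A$ and decrease $\ell_i$ by one.

The third stage lasts at most $2Ln$ updates. During it $e$ is constant, and $u=e-\mu V\ell$ has norm at most $CL$.

*Where the guided walk ends.* At the end $|A|<\alpha n$. By (9) and Lemma 3(a),

$$\sum_i\ell_i(1-f_i)_+\le L\sum_{i\in A}|v_i^Tu|\le CL^2\sqrt\alpha\,n\le\delta^2n,$$

provided $\alpha$ is small in terms of $L$ and $\delta$. Also by (9),

$$\sum_i\ell_i(f_i-1)\le4\varepsilon\|\ell\|_1+\delta\|V\ell\|-\mu\|V\ell\|^2.$$

Combining these bounds gives

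$$\sum_i\ell_i|f_i-1|+\frac\mu2\|V\ell\|^2\le4\varepsilon\|\ell\|_1+C\delta^2n.\tag{10}$$

If $\varepsilon\|\ell\|_1\le\delta^2n$, then (10) gives $\|u\|\le C\delta$. We choose $\delta$ so that $C\delta\le\delta_0$. Lemma 8 then applies, and we declare success.

Otherwise the right side of (10) is at most $C\varepsilon\|\ell\|_1$. Since $\ell$ is an integer vector, $\|\ell\|_1\le\|\ell\|^2$, and hence

$$\|V\ell\|^2\le C\varepsilon n\|\ell\|^2.$$

Put $\theta=\beta/12$. For small $\varepsilon$, Lemma 3(e) gives $(1-\theta)n$ indices with $\ell_i\ge b\|\ell\|_1/n$. By (10), the sum of $|f_i-1|$ over these indices is at most $C\varepsilon n$. If $\varepsilon$ is small in terms of $c$, at most $\theta n$ of them have $|f_i-1|>a$. By Lemma 4(b), at most $\theta n$ of them lie outside $B$.

The remaining indices form a set $B'\subseteq B$ with $|B\setminus B'|\le\beta n/4$. Their budgets are still positive, so they were eligible whenever they were violated. Thus the last $K$ updates of the walk satisfy condition (ii) of Lemma 6. They increase $r$ by $o(1)$, and they satisfy the weight bound in (i) by our choice of $\kappa$. A union bound over the ending time shows that the guided walk fails with probability at most $(2Ln+1)2^{-K}\le1/2$.

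*Comparison with SGD.* In the third stage, Lemma 2(b) bounds the number of violated indices by $CL^2n$. The probability of each guided step under SGD is therefore at least $\alpha/(CL^2)$ times its probability under the guided walk. Summing over successful paths, SGD stops within $(2L+2)n$ updates with probability at least

$$\frac12\left(\frac{\alpha}{CL^2}\right)^{2Ln}\ge e^{-L'n},\qquad L'=L'(c,\varepsilon)\ge1.$$

Finally, divide the $\sqrt m$ updates into $m^{1/4}$ blocks of equal length. Each block that starts with $\|w\|\le C\log m$ ends the run with conditional probability at least $\frac12e^{-L'n}$. By Lemma 5, the probability of surviving all blocks is at most

$$o(1)+\exp\big(-\tfrac12m^{1/4}e^{-L'n}\big).$$

This tends to zero if $m\ge e^{5L'n}$. □

## 6 Discussion and future work

Lee and İnan proposed perfect fit as one reason why SGD can dispense with variance reduction. For the hinge loss, perfect fit ensures that SGD stops, but where it stops depends on the sample size. With subexponentially many examples, shrinking $c$ is necessary and sufficient for approaching the SVM. With sufficiently many examples, exponential in $n$, any constant $c$ will do.

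Three questions remain.

- Theorems 1 and 3 give lower bounds on the geometric margin. Theorem 2 concerns the norm of $\hat x$ and its distance from $x^\star$. It does not exclude a nearly optimal geometric margin with $\min_if_i(\hat x)$ bounded away from $1$.
- We have not removed the factor $\sqrt\Lambda$ in Theorem 2, or shown that $\mathcal E$ has a limit.
- Our two exponential thresholds have different constants. It would be interesting to determine $\mathcal E$ as a function of $c$ and $n^{-1}\log m$.

## 7 Appendix

We repeatedly use the following bound [Ver10, Corollary 5.35]. For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.

### 7.1 Proof of Lemma 1

For $0\le t\le1$, a half-normal variable is at most $t$ with probability between $0.68t$ and $0.8t$. Chernoff bounds, summed over $i\ge n/100$, give the order statistic estimates. A union bound controls $s_m$.

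The first claim in (b) follows from the singular value bound. For the second, note that $\mathbb P(v_i^T\xi\le-1)>0.15$. The Vapnik–Chervonenkis inequality for halfspaces gives failure probability at most $e^{-bj}$ for each $j\ge C_0n$, and we sum over $j$.

By Gaussian concentration, (c) fails at index $i$ with probability at most $(n+i)^{-2}$. □

### 7.2 Proof of Lemma 2

For any feasible $x$, Lemma 1(b) provides $i\le N$ with $v_i^Tw\le-\|w\|$. Hence

$$r\ge(1+\|w\|)\,m/(2N).$$

This proves boundedness, and reduces (a) to the bound $r^\circ\le20m/n$.

For (b), let $j\ge16N$. If $j<i\le2j$ and $f_i\le2$, then $v_i^Tw\le2-i/(4N)\le-j/(8N)$. The operator norm bound in Lemma 1(b) allows at most $C\|w\|^2n^2/j$ such indices. Sum over dyadic intervals. For smaller $j$, also count the first $16N$ indices.

For the remaining claims, condition on the $s_i$. The kernel of $V$ is then a uniformly random subspace of codimension $n-1$. With $g\sim\mathcal N(0,I_m)$ and fixed $\zeta>0$, we use two known facts.

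- A closed subset $T$ of the unit sphere with $\mathbb E\sup_{y\in T}g^Ty\le(1-\zeta)\sqrt n$ misses $\ker V$ w.h.p. [Gor88].
- A closed convex cone whose projection map $\Pi$ satisfies $\mathbb E\|\Pi g\|^2=(1+\zeta)n$ meets $\ker V$ nontrivially w.h.p. [ALMT14, Theorem 7.1].

Put $t_i=ms_i/n$ and $\mathcal C_h=\{y\ge0:\sum_iy_i(t_i-h)\le0\}$. By optimality of $\lambda$, the cone $\mathcal C_h$ meets $\ker V$ nontrivially exactly when it contains $\lambda$. The projection $p$ of $g$ onto $\mathcal C_h$ has coordinates

$$p_i=\big(g_i+\tau(h-t_i)\big)_+,$$

where $\tau\ge0$ minimizes the norm of this vector. The function $\Delta(h)=\mathbb E\|p\|^2$ is continuous for $h>t_1$, and $t_1\le1/50$.

Since $t_i\ge i/n-1/100$, the trial value $\tau=10$ gives

$$\Delta(1/20)\le\sum_i\mathbb E(g_i+1-10i/n)_+^2\le\frac n{30}\,\mathbb E(g_1+1)_+^3<\frac n5.$$

By the first fact, $\lambda\notin\mathcal C_{1/20}$ w.h.p. This says that $r^\circ<20m/n$, and proves (a).

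For (c), assume $\delta<1$. The cone $\mathcal C_{10}$ contains the orthant on the first $5n$ coordinates, so $\Delta(10)\ge5n/2$. Choose $h\in[1/20,10]$ with $\Delta(h)=(1+\delta^2/2)n$. By the second fact, $\lambda\in\mathcal C_h$ w.h.p.

Gaussian concentration gives $\|p\|^2=(1+\delta^2/2+o(1))n\le2n$ w.h.p. This forces $b\le\tau\le C$ w.h.p. Indeed, a smaller $\tau$ would make the first $10n$ coordinates contribute more than $2n$ to $\|p\|^2$. A larger $\tau$ would do the same for the first $n/100$ coordinates, where $h-t_i\ge0.03$.

Consequently $p_i\le(g_i+C-bi/n)_+$, and Chebyshev's inequality gives $\sum_ip_i^4\le Cn$ w.h.p. Thus $\|p_S\|\le C\kappa^{1/4}\sqrt n$ whenever $|S|\le\kappa n$.

Let $T$ consist of the unit vectors $y\in\mathcal C_h$ with $\|y_S\|\ge\delta$ for some such $S$. Since $g-p$ lies in the polar cone, w.h.p. all $y\in T$ satisfy

$$g^Ty\le p^Ty\le C\kappa^{1/4}\sqrt n+\sqrt{1-\delta^2}\,\|p\|\le(1-\delta^2/8)\sqrt n,$$

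provided $\kappa$ is small. The supremum over $T$ is a $1$-Lipschitz function of $g$, so its mean and median differ by $O(1)$. The first fact now shows that $\lambda/\|\lambda\|\notin T$ w.h.p. □

### 7.3 Proof of Lemma 3

For $p\ge2$,

$$\sum_Se^{-p\omega(S)}\le\exp\Big(\sum_i(2+i/n)^{-p}\Big)\le\exp(2^{1-p}n).$$

Hence at most $\exp((pt+2^{1-p})n)$ sets have weight at most $tn$. In particular, there are $e^{O(n)}$ light sets, and at most $\exp(C\kappa\log(1/\kappa)n)$ sets of weight at most $\kappa n$ when $\kappa$ is small. The singular value bound and a union bound give (a) and (c).

For (b), take a $t$-net of the unit sphere of $\mathbb R^S$ with at most $(3/t)^{(1-\theta)n}$ points. A fixed unit vector has $\|V_Sy\|\le Ct\sqrt n$ with probability at most $(C't)^{n-1}$. For small $t=t(\theta)$, this survives the union bound over net points and light sets. Part (a) extends the lower bound from the net to the sphere.

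For (d), condition on $V_S$ and repeat this argument in its range. The net has at most $(3/t)^{n/8}$ points, and each fails with probability at most $(C't)^{n/4}$.

For (e), let $y'$ be the part of $y$ on the coordinates smaller than $b'_\theta\|y\|/\sqrt n$ in absolute value. Then $\|y'\|\le\sqrt{2W}\,b'_\theta\|y\|$. If fewer than $(1-\theta)n$ coordinates remain, (a) and (b) give

$$\|V_Sy\|\ge b_\theta\sqrt n\,(\|y\|-\|y'\|)-C\sqrt n\,\|y'\|.$$

For small $b'_\theta$, this contradicts the hypothesis. □

### 7.4 Proof of Lemma 4

Let $\Xi_\theta$ be the set of unit vectors $\xi$ with $|v_i^T\xi|\le\theta$ for all but $\theta n$ members of $B$. We first show that, for every $\theta>0$, there is $\beta_\theta>0$ such that every unit $\xi\notin\Xi_\theta$ satisfies

$$\#\{i\in B:v_i^T\xi\ge\beta_\theta\}\ge\beta_\theta n.\tag{11}$$

Suppose that the set $U$ counted in (11) is smaller than this. Since $V\lambda=0$,

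$$\sum_i\lambda_i|v_i^T\xi|=2\sum_i\lambda_i(v_i^T\xi)_+\le2\beta_\theta+C\sqrt n\,\|\lambda_U\|.$$

By Lemma 2(c) and (4), we can make the right side arbitrarily small by decreasing $\beta_\theta$. Applying (4) with $\theta/2$, followed by Markov's inequality, then gives $\xi\in\Xi_\theta$. This proves (11).

For a small universal $\theta$, Lemma 3(d) shows that $\Xi_\theta$ misses the range of $V_S$ whenever $S$ is light and $|S|\le n/8$. Part (a) follows.

For (b), we condition on the optimal basis, as in the analysis of random integer programs [BDHT20]. In the unsorted sample, a given $n$-set is the optimal basis exactly when its $v_i$ have zero in their convex hull and its vertex satisfies all other constraints. Thus, given the examples in $B$, the other $m-n$ are independent copies of $z$ conditioned on $z^Tx^\circ>1$. We may assume the bounds of Lemma 2(a). The conditioning event then has probability at least $1/4$.

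Since $s$ has bounded density, each of these examples lies in $I_\eta$ with probability at most $C\eta/r^\circ$. Hence $|I_\eta\setminus B|\le C\eta n$ w.h.p.

Fix a universal $a_0\in(0,1)$ with $3a_0\|w^\circ\|\le1$, and let $\xi$ be a unit vector. With probability at least $b$, the projection of $v$ onto the span of $\xi$ and $w^\circ$ lies within $a_0$ of $2a_0\xi$. In that case $v^T\xi\ge a_0$ and $|v^Tw^\circ|\le1$. Given such a $v$, the event $1<z^Tx^\circ\le1+\eta$ has probability at least $b\eta/r^\circ$. A Chernoff bound yields a universal $b_2>0$ such that

$$\#\{i\in I_\eta\setminus B:v_i^T\xi\ge a_0\}\ge b_2\eta n\tag{12}$$

except with probability $e^{-b_2\eta n}$. This also gives the lower bound on $|I_\eta|$.

Fix $\delta>0$, small compared with $\eta$. For each $T\subseteq B$ of size $(1-\theta')n$, take a $\delta/2$-net of the unit sphere of $\ker V_T^T$. The union of these nets depends only on the examples in $B$, and has at most $\binom n{\theta'n}(6/\delta)^{\theta'n}$ points. For small $\theta'$, (12) holds w.h.p. at all of them.

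Now take $\theta\le\min\{\theta',\delta b_{\theta'}/4\}$. Every $\xi\in\Xi_\theta$ has $\|V_T^T\xi\|\le\theta\sqrt n$ for some such $T$. By Lemma 3(b), it lies within $\delta$ of a net point. Lemma 3(a) and (12) then give

$$\sum_{i\in I_\eta}(v_i^T\xi)_+\ge(a_0b_2\eta-C\delta)n\ge a_0b_2\eta n/2.$$

For unit $\xi\notin\Xi_\theta$, the sum is at least $\beta_\theta^2n$ by (11). □

### 7.5 Proof of Lemma 7

Fourier methods are used to round random linear programs in [BDM22]. Here we have only $(1+\gamma)n$ columns, and we need all targets simultaneously. We first prove the following claim, using the doubling argument for covering radii from [GMR05].

*Claim. For every $\gamma,\delta>0$ there is an integer $M$ such that the following holds w.h.p. For every light $I$ with $|I|\ge(1+\gamma)n$ and every $\tau\in\mathbb R^I$, some $k\in\mathbb Z^I$ satisfies*

$$\|V_I(k-\tau)\|\le\delta n,\qquad\operatorname{dist}\big(k-\tau,[-M,M]^I\big)\le\delta\sqrt n.$$

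Put $q=|I|$, and let $P$ project onto $\ker V_I$. This is a uniformly random subspace of $\mathbb R^q$ of dimension $d\ge\gamma n$. Let $Y=\sigma g+QPg'$, where $g,g'$ are independent standard Gaussian vectors and $\sigma\le1/2$. By Parseval's identity, the density $\varphi$ of $Y$ modulo $\mathbb Z^q$ satisfies

$$\|\varphi\|_2^2\le\sum_{p\in\mathbb Z^q}\exp\big(-\sigma^2\|p\|^2-Q^2\|Pp\|^2\big).$$

Since $\sum_p\sigma^{2\|p\|^2}\le(1+4\sigma^2)^q$, at most $\sigma^{-2\sigma^2n}(1+4\sigma^2)^q$ terms have $\|p\|^2\le\sigma^2n$. This number is at most $e^{\zeta n}$, where $\zeta=\zeta(\sigma)\to0$ as $\sigma\to0$.

For the other terms we use [DG03, Lemma 2.2], which gives

$$\mathbb P\big(\|Pp\|^2\le t(d/q)\|p\|^2\big)\le(et)^{d/2},\qquad0<t<1.$$

Split according to whether $\|Pp\|^2\le\|p\|^2/Q$. For large $Q$, the expected sum of these terms is at most

$$(1+2/\sigma)^q\Big[\big(C/(\gamma Q)\big)^{\gamma n/2}+e^{-Q\sigma^2n}\Big].$$

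Choose $Q$ so large that this tends to zero even after summing over the $e^{O(n)}$ light sets. Then w.h.p. $\|\varphi\|_2^2\le2e^{\zeta n}$ for every such $I$.

We have $V_IY=\sigma V_Ig$, and each coordinate of $Y$ is Gaussian with variance at most $1+Q^2$. For large $M$, Markov's inequality shows that $Y$ lies in

$$\mathcal K=\big\{y:\|V_Iy\|\le C\sigma n,\ \operatorname{dist}(y,[-M/2,M/2]^q)\le\sigma\sqrt n\big\}$$

with probability at least $1/2$. By Cauchy–Schwarz, the image of $\mathcal K$ in the torus $\mathbb R^q/\mathbb Z^q$ has volume at least $e^{-\zeta n}/8$.

Uniform measure on the torus is a $1$-Lipschitz image of Gaussian measure. By Gaussian concentration, the $C\sqrt{\zeta n}$-neighbourhood of this image has volume greater than $1/2$. The sum of that neighbourhood with itself is therefore the whole torus.

Hence some $y\equiv-\tau\pmod{\mathbb Z^q}$ has $\|V_Iy\|\le C(\sigma+\sqrt\zeta)n$ and lies within $C(\sigma+\sqrt\zeta)\sqrt n$ of $[-M,M]^q$. Taking $\sigma$ small and $k=\tau+y$ proves the claim.

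Now let $I=I_\eta$. The support function of $V_I[0,1]^I$ is $\sum_{i\in I}(v_i^T\xi)_+$, so by Lemma 4(b) this set contains the ball of radius $\gamma n$. Also,

$$\|nt-MV_I\mathbf 1\|\le(R+CM)n.$$

We can therefore solve $V_I\tau=nt$ with $\tau\in[M,M']^I$, where $M'=M+\lceil(R+CM)/\gamma\rceil$. Apply the claim to $\tau$, and clip the coordinates of $k$ to $[0,M+M']$. Clipping changes $k$ by at most $\delta\sqrt n$, so the resulting integer vector has $\|V_Ik/n-t\|\le C\delta$. Rescaling $\delta$ proves the lemma with $L=M+M'$. □
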